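# Voltage Control in Which Communication Never Hurts: The Exact Performance Limit on Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— When only some lines of a feeder carry communication links, the buses split into areas that regulate voltage without exchanging messages. We determine what these areas can achieve if links must never hurt. The feeder is radial and linearized, isolated buses follow monotone Volt/VAR curves, and each area sees only its own voltages and links. Among all schemes whose steady states are at no load worse than local control, one is best for every load and every communication network at once. Its cost is that of the central problem with the voltages at both ends of each missing link held at their local-control values. This cost never increases when a link is added, and it is globally optimal once the network is connected. The limit is robust. On an $N$-bus line with bounded data and area sizes, operating on the sloped part of its curves, accepting a factor $R$ of harm under unobserved inverter outages gains only $O(\sqrt{R/N})$ per bus, and this order is sharp. With smooth costs, VAR reserve and bounded voltage changes, areas of depth $O(1/\varepsilon)$ recover a fraction $1-\varepsilon$ of the gap between local and central control, regardless of $N$. For Lipschitz curves, a feedback algorithm attains the limit with no monotonicity condition on a game mapping.

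## I. INTRODUCTION

Distributed energy resources (DERs) regulate feeder voltages through their reactive power (VAR) injections. With a connected communication network they can solve the network-wide problem. With no network, each DER follows a Volt/VAR curve [3], which is simple but suboptimal [4]. Many feeders lie in between, and their operators need to know what a partial network is worth.

Zhang, Shi, Zhu and Başar [1] modeled this case as a game among communication areas. They proposed its generalized Nash equilibrium (GNE) as the performance limit of a locally connected network and as a measure of the value of its links. They left open how the network structure affects efficiency, and how to obtain convergence without their monotonicity assumption.

Later work has treated stability and suboptimality. A related game is learned under strong monotonicity in [2]. Stable controllers for arbitrary communication graphs are constructed in [5], where the benefit of links is assessed by simulation. The suboptimality of decentralized feedback optimization is bounded in [6], and flexibility margins under communication constraints are computed in [7]. To our knowledge, no earlier result guarantees that an added link is harmless at every load, or identifies the best performance compatible with that guarantee.

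We take this guarantee as the requirement, keeping the model and measurements of [1]. Our contribution has three parts.

i) We find the least steady-state cost of any scheme that is never worse than local control, for every load and communication network (Theorem 1). One scheme attains it everywhere. With strictly convex costs and nondegenerate limits, the GNE violates the requirement on every feeder with at least three buses (Corollary 1). On long lines with bounded data and areas, and with active curves, the limit survives asymptotically if harm by a factor $o(N)$ is allowed under outages (Theorem 2).

ii) For smooth costs, we bound the loss from removing any set of links, with hard VAR limits in force (Theorem 3). Given VAR reserve and bounded voltage changes, areas of bounded depth are nearly optimal. If degrees are also bounded, link placement has an approximation scheme (Corollary 2).

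iii) For Lipschitz curves, we give a feedback algorithm that converges to the limit and respects the VAR limits at every step (Theorem 4).

The closest earlier idea is *retrofit control* [8], [9]. There, an add-on controller preserves the stability of a linear network in every environment by leaving its subsystem's interaction map unchanged. Our construction shares that idea, including the subtraction of an area's own effect from its measurements. What is new is that a cost comparison forces this invariance in a nonlinear, constrained problem, and that it yields a pointwise optimal scheme with quantitative bounds. Our converses use indistinguishable loads, in the spirit of [4]. Harm caused by extra information is known in routing games as the informational Braess paradox [10].

## II. MODELING AND PROBLEM FORMULATION

This section describes the feeder, the communication network and the class of controllers.

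### A. Voltage control problem

The feeder is a tree with substation $0$ and buses $\mathcal N=\{1,\dots,N\}$, where $N\ge2$. Bus $1$ is the only neighbor of the substation, since otherwise the problem splits into independent ones. Let $\mathcal E$ be the set of lines within $\mathcal N$, and let $b_{ij}>0$ be the inverse reactance of line $(i,j)$. As in [1], the linearized power flow is

$$Bv=q+w. \tag{1}$$

Here $v$ is the voltage, $q$ is the VAR injection, $w\in\mathbb R^N$ is the operating point (the *load*), and $B$ is the reduced Laplacian. It is positive definite. The entry $X_{li}$ of $X:=B^{-1}$ is the reactance shared by the paths from the substation to $l$ and $i$, so $0<X_{li}\le X_{ii}$.

The central problem is

$$J^*:=\min\ J(v,q):=\sum_j J_j(v_j,q_j)\quad\text{s.t. (1) and } q\in\mathcal Q:=\prod_j\mathcal Q_j, \tag{2}$$

where $J_j(v_j,q_j):=\frac\gamma2(v_j-\mu_j)^2+C_j(q_j)$ and $\mathcal Q_j=[\underline q_j,\bar q_j]$ is compact. The following assumptions hold throughout.

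**Assumption 1.** *We have $\gamma>0$, and each $C_j$ is convex and continuously differentiable on $\mathcal Q_j$.*

**Assumption 2.** *A bus without links follows a continuous nonincreasing curve $\phi_j:\mathbb R\to\mathcal Q_j$.*

**Lemma 1.** *If each $\psi_j$ is continuous, bounded and nonincreasing, then $Bx=\psi(x)+g$ has exactly one solution for every $g$.*

**Proof.** As in [3], this is the stationarity condition of $\frac12x^TBx-g^Tx-\sum_j\int_0^{x_j}\psi_j$, which is strictly convex and coercive. ∎

Local control therefore has a unique equilibrium,

$$Bv^0=q^0+w,\qquad q^0=\phi(v^0), \tag{3}$$

whose cost we denote by $J^0$. The *reserve* $\rho_j$ is the distance from $q_j^0$ to the nearer end of $\mathcal Q_j$. We usually suppress the dependence on $w$.

### B. Locally connected communication network

A communication network is a set of links $\mathcal E_c\subseteq\mathcal E$. The components of $(\mathcal N,\mathcal E_c)$ are its *areas*. A line without a link is a *tie*, and $\partial$ is the set of endpoints of ties. For an area $A$, let

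$$\mathcal U_A:=\{u\in\mathbb R^N:\ u_j=(Bu)_j=0\ \text{ for all } j\notin A\}.$$

These are the voltage changes that $A$ can produce without affecting any other bus. In a tree, a bus outside $A$ has at most one neighbor in $A$. Hence

$$\mathcal U:=\bigoplus_A\mathcal U_A=\{u:\ u_j=0\ \text{ for all } j\in\partial\}. \tag{4}$$

### C. Semi-local schemes

We describe a controller by the states in which it can rest. A *scheme* assigns to every connected set of buses $A$ a set $\mathcal S_A$ of pairs $(v_A,q_A)$ with $q_A\in\mathcal Q_A$. For a single bus, $\mathcal S_{\{j\}}$ is the graph of $\phi_j$. The other sets are arbitrary. They may depend on all feeder and cost data, but not on the load or on the links present elsewhere.

An *outcome* for $(\mathcal E_c,w)$ is a solution of (1) with $(v_A,q_A)\in\mathcal S_A$ for every area.

**Definition 1.** *A scheme is* harmless *if every outcome, for every $\mathcal E_c$ and every $w\in\mathbb R^N$, costs at most $J^0$. It is* link-monotone *if, whenever $\mathcal E_c'\subseteq\mathcal E_c$, no outcome for $(\mathcal E_c,w)$ costs more than any outcome for $(\mathcal E_c',w)$.*

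Taking $\mathcal E_c'=\emptyset$ shows that link-monotone schemes are harmless.

**Remark 1.** The model covers the steady states of all deterministic causal controllers, including discontinuous and time-varying ones. Let $\mathcal S_A$ consist of the limits of the controller's convergent measurement and injection sequences. Any such sequences occur together under the load $w^{(t)}=Bv^{(t)}-q^{(t)}$. The outcomes are thus exactly the possible closed-loop limits when the load converges to $w$. Trajectories that never settle are not covered.

## III. PERFORMANCE LIMIT WITH LOCAL COMMUNICATIONS

In this section we show that the limit for harmless schemes is

$$V(\mathcal E_c):=\min\{J(v^0+u,\ q^0+Bu):\ u\in\mathcal U,\ q^0+Bu\in\mathcal Q\}. \tag{5}$$

The feasible set is compact and contains $0$, and the objective is strictly convex. Let $u^\star$ be the unique minimizer, and put $v^\star=v^0+u^\star$ and $q^\star=q^0+Bu^\star$.

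### A. The exact limit

The *leak* of a pair $(v_A,q_A)$ is the solution $y\in\mathbb R^N$ of

$$(By)_j=q_j-\phi_j(v_j-y_j)\quad(j\in A),\qquad (By)_j=0\quad(j\notin A). \tag{6}$$

It exists and is unique by Lemma 1. It is the voltage change that the area's departure from its curves would cause if no other DER reacted. We call the pair *transparent* if $y$ vanishes outside $A$, that is, if $y\in\mathcal U_A$.

**Lemma 2.** *Suppose $(v,q)$ solves (1) and the pair of each area $A$ is transparent, with leak $y^A$. Then $v=v^0+\sum_Ay^A$.*

**Proof.** Put $u=\sum_Ay^A$. On each area $A$ we have $u=y^A$ and $Bu=By^A$. Thus (6) gives $Bu=q-\phi(v-u)$, and so $B(v-u)=\phi(v-u)+w$. Lemma 1 yields $v-u=v^0$. ∎

**Lemma 3.** *Suppose $\mathcal S_A$ contains a pair that is not transparent. If exactly the links inside $A$ are installed, then $J-J^0$ is unbounded above over loads and outcomes.*

**Proof.** Let $y$ be the leak of the pair $(v_A,q_A)$. For $j\notin A$, choose $\sigma_j\in\{\pm1\}$ with $\sigma_jy_j=|y_j|$. Extend the pair to all buses by

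$$v_j^n=\mu_j+n\sigma_j,\qquad q_j^n=\phi_j(v_j^n)\qquad(j\notin A).$$

Then $(v^n,q^n)$ is an outcome at $w^n:=Bv^n-q^n$. The difference $y^n:=v^n-v^0(w^n)$ satisfies $By^n=q^n-\phi(v^n-y^n)$, so it is bounded.

Each $\phi_j$ has finite limits at $\pm\infty$. Hence, for $j\notin A$,

$$(By^n)_j=\phi_j(v_j^n)-\phi_j(v_j^n-y_j^n)\to0.$$

Every cluster point of $y^n$ therefore solves (6), and $y^n\to y$. All VAR costs and all voltage costs inside $A$ stay bounded. Consequently

$$J(v^n,q^n)-J^0(w^n)=\gamma n\sum_{j\notin A}\sigma_jy_j^n+O(1).$$

The sum tends to $\sum_{j\notin A}|y_j|>0$. ∎

We now define the optimal scheme. For $x_A\in\mathbb R^A$ and $p_A\in\mathcal Q_A$, let

$$u^A(x_A,p_A):=\arg\min\Big\{\sum_{j\in A}J_j\big(x_j+u_j,\ p_j+(Bu)_j\big):\ u\in\mathcal U_A,\ p_A+(Bu)_A\in\mathcal Q_A\Big\}. \tag{7}$$

Let $\mathcal S_A^\star$ consist of the pairs $\big(x_A+u_A,\ \phi(x_A)+(Bu)_A\big)$ with $x_A\in\mathbb R^A$ and $u=u^A(x_A,\phi(x_A))$. For a single bus, $\mathcal U_A=\{0\}$, so this is the graph of its curve.

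**Theorem 1.** *[Exact performance limit] For every $\mathcal E_c$ and $w$:*

*i) Every outcome of a harmless scheme has $v_j=v_j^0$ for all $j\in\partial$, and costs at least $V(\mathcal E_c)$.*

*ii) The only outcome of $\mathcal S^\star$ is $(v^\star,q^\star)$, which costs $V(\mathcal E_c)$. No area's cost exceeds its cost under local control.*

*Moreover, $\mathcal S^\star$ is link-monotone, $V(\emptyset)=J^0$, and $V(\mathcal E)=J^*$.*

**Proof.** By Lemma 3, all pairs of a harmless scheme are transparent. By Lemma 2, $v-v^0$ is then feasible in (5), which proves i).

The pair of $\mathcal S_A^\star$ generated by $x_A$ has leak $u^A(x_A,\phi(x_A))\in\mathcal U_A$. At any outcome, Lemma 2 therefore forces $x_A=v_A^0$ in every area. Conversely, this choice solves (1). By (4), problem (5) splits into the problems (7) with data $(v_A^0,q_A^0)$, and $u=0$ is feasible in each. This proves ii).

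Finally, adding links enlarges $\mathcal U$, from $\{0\}$ with no links to $\mathbb R^N$ with all of them. ∎

The saving $G(\mathcal E_c):=J^0-V(\mathcal E_c)$ is thus the exact value of a communication network to harmless schemes. It is a sum of per-area savings, and the scheme that attains it does not depend on any load distribution.

**Remark 2.** These proofs use the tree only in the second equality of (4). On a connected meshed network, Theorem 1 holds with "$v-v^0\in\bigoplus_A\mathcal U_A$" in part i).

### B. Relation to the game characterization

In the game of [1], area $A$ minimizes $\sum_{j\in A}J_j$ subject to its VAR limits and its own rows of (1), with outside voltages fixed. The optimality conditions are

$$\theta_A=-\gamma B_{AA}^{-1}(v_A-\mu_A),\qquad q_j\in\arg\min_{\xi\in\mathcal Q_j}\{C_j(\xi)-\theta_j\xi\}\quad(j\in A). \tag{8}$$

For strictly convex costs, (8) defines a scheme whose outcomes are the GNEs. Its single-bus case defines curves that satisfy Assumption 2.

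**Corollary 1.** *Let all $C_j$ be strictly convex and all $\underline q_j<\bar q_j$. Let $A$ be any connected set with $2\le|A|<N$. At suitable loads, installing the links inside $A$ produces a GNE whose cost exceeds that of the GNE without links by any prescribed amount.*

**Proof.** The matrix $B_{AA}$ is an irreducible nonsingular M-matrix, so its inverse is entrywise positive. We can therefore choose $g\in\mathbb R^A$ with one negative entry $g_l$, all other entries positive, and $B_{AA}^{-1}g>0$.

Take $v_A=\mu_A+tg$ in (8) and let $t\to\infty$. Then $q_A\to\underline q_A$, and the leak $y$ stays bounded. Thus $\phi_j(v_j-y_j)$ tends to $\underline q_j$ for $j\ne l$, and to $\bar q_l$ for $j=l$. By (6), $y_i\to-(\bar q_l-\underline q_l)X_{il}\ne0$ for every bus $i$. Lemma 3 applies for large $t$. ∎

If each player must instead respect all rows of (1), with the other players' voltages and injections fixed, its possible voltage deviations lie in $\mathcal U_A$. Hence $(v^\star,q^\star)$ is a GNE of this shared-constraint game.

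### C. Allowing bounded harm

Lemma 3 uses extreme loads, and Definition 1 tolerates no harm. We next give a converse that tolerates harm and tests the controllers only where local control keeps all outside voltages on target. The uncertainty is now whether remote DERs are available.

Fix $\mathcal E_c$, let every area know it, and let all sets $\mathcal S_A$ be arbitrary, even for single buses. An *off-line* area injects nothing and has no VAR cost. The controllers have *harm at most $R$*, where $R\ge1$, if the following holds. Whenever all areas but one are off-line, every outcome costs at most $R$ times the cost of local control under the same load and outage. The sets $\mathcal S_A^\star$ have harm at most $1$, by Theorem 1 with $\mathcal Q_j=\{0\}$ at off-line buses.

For an oriented tie $(i,j)$, define its *exposure*

$$n_{ij}:=\sum_{l\text{ on the side of }j}(X_{li}/X_{ii})^2 .$$

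If $j$ is downstream of $i$, this is the number of buses beyond the tie. We also need a rescaling fact.

**Lemma 4.** *Let each coordinate of $p_A$ lie at least $\rho>0$ inside its limits. If $p_A+a$ is within $\ell_\infty$-distance $g$ of $\mathcal Q_A$, then $p_A+\lambda a\in\mathcal Q_A$ for $\lambda=\rho/(\rho+g)$.*

**Proof.** Each limit is met with slack at least $(1-\lambda)\rho-\lambda g=0$. ∎

**Theorem 2.** *Let $\Gamma\ge1$. Suppose that areas have at most $\Gamma$ buses, that $\gamma,b_{ij},B_{jj}\in[1/\Gamma,\Gamma]$, that $\mathcal Q_j\subseteq[-\Gamma,\Gamma]$, and that $0\le C_j\le\Gamma$ and $|C_j'|\le\Gamma$ on $\mathcal Q_j$. Let $(v,q)$ be an outcome, with all areas on-line, of controllers with harm at most $R$. Assume $\|v-\mu\|_\infty,\|v^0-\mu\|_\infty\le\Gamma$, and that the curves are active:*

$$|\phi_j(\xi)-\phi_j(v_j^0)|\ge\Gamma^{-1}\min\{|\xi-v_j^0|,1\}\quad\text{for all } j,\xi. \tag{9}$$

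*Then, with $c$ depending only on $\Gamma$,*

$$J(v,q)\ge V(\mathcal E_c)-c\,\Sigma,\qquad \Sigma:=\sum_{\text{oriented ties}}\sqrt{R/n_{ij}}. \tag{10}$$

*On a line feeder, $J(v,q)\ge V(\mathcal E_c)-c\sqrt{RN}$.*

**Proof.** With a single area, $V=J^*$ and there is nothing to prove. Below, $c$ and $c_1$ depend only on $\Gamma$, and $c$ may change from line to line.

*Step 1: leaks are small.* Let $y=y^A$ be the leak of $(v_A,q_A)$. On the far side of a tie $(i,j)$ of $A$, both $y_l$ and $y_iX_{li}/X_{ii}$ solve the same homogeneous equations with the same boundary value. They therefore coincide, and

$$\sum_{l\notin A}y_l^2=\sum_{\text{ties }(i,j),\ i\in A}n_{ij}y_i^2 .$$

Take all other areas off-line, and choose the load so that $A$ is at $(v_A,q_A)$ while each outside bus has voltage $\mu_l+y_l$. This outcome costs at least $\frac\gamma2\sum_{l\notin A}y_l^2$. By (6), local control at that load gives voltages $v_A-y_A$ inside $A$ and $\mu_l$ outside. It costs at most $c(1+\|y_A\|_\infty^2)$.

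For any line, $b_{kl}(y_l-y_k)$ with $l$ downstream equals the sum of $By$ over the subtree of $l$, which is at most $c$ in magnitude. Hence the entries of $y_A$ differ by at most $c$. The harm bound now gives

$$n_{ij}y_i^2\le c_1R(1+y_i^2)$$

for every tie of $A$. Call $A$ *exposed* if all its ties have $n_{ij}\ge2c_1R$. In that case

$$\|y_A\|_\infty\le c,\qquad |y_j|\le|y_i|\le c\sqrt{R/n_{ij}}. \tag{11}$$

Every other area contributes at least $(2c_1)^{-1/2}$ to $\Sigma$. Thus at most $c\Sigma$ buses lie in areas that are not exposed.

*Step 2: boundary voltages barely move.* Set $z_A=y_A^A$ on exposed areas and $z_A=0$ elsewhere. Put $\eta:=Bz-q+\phi(v-z)$. For $i$ in an exposed area $A$, (6) gives

$$\eta_i=\sum_{\text{ties }(i,j)}b_{ij}(y_j^A-z_j).$$

At all other buses, $|\eta_i|\le c$. By (11), $\|\eta\|_1\le c\Sigma$.

Let $x=v-z$ and $d=x-v^0$. Then $Bd-\big(\phi(x)-\phi(v^0)\big)=-\eta$. Multiply by $\operatorname{sign}(d)^T$. We have $\operatorname{sign}(d)^TBd\ge0$, since every line contributes a nonnegative term. As $\phi$ is nonincreasing,

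$$\|\phi(x)-\phi(v^0)\|_1\le\|\eta\|_1 .$$

Since $\|d\|_\infty\le c$, condition (9) gives $\|d\|_1\le c\Sigma$. With (11), the vector $u:=v-v^0=d+z$ satisfies $\sum_{j\in\partial}|u_j|\le c\Sigma$.

*Step 3: rounding.* Obtain $u'\in\mathcal U$ by zeroing the entries of $u$ on $\partial$. Then $q^0+Bu'=q+g$ with $\|g\|_1\le c\Sigma$. Condition (9) implies $\rho_j\ge1/\Gamma$. By Lemma 4, scaling $u'$ on each area by $\lambda_A=(1+\Gamma\|g_A\|_\infty)^{-1}$ gives a feasible point of (5).

Since $\sum_A(1-\lambda_A)\le c\Sigma$, its voltages and injections are within $c\Sigma$ of $(v,q)$ in $\ell_1$. The costs are Lipschitz on the bounded range involved, and (10) follows.

On a line, $n_{i,i+1}=N-i$ and $n_{j,j-1}\ge\Gamma^{-4}\sum_{l<j}(l/j)^2\ge j/(8\Gamma^4)$. Hence $\Sigma\le c\sqrt{RN}$. ∎

Under these hypotheses, beating $V$ on a long line by a fixed amount per bus requires harm of order $N$.

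## IV. THE VALUE OF COMMUNICATION LINKS

We now relate $V$ to the structure of the communication network.

### A. Loss from removing links

Fix $\mathcal E_c$ and $w$. The constraints of (5) are polyhedral, so there is a multiplier $\theta^\star$ with

$$\gamma(v^\star-\mu)+B\theta^\star\perp\mathcal U,\qquad h_j(\xi):=C_j(\xi)-C_j(q_j^\star)-\theta_j^\star(\xi-q_j^\star)\ge0\ \text{ on }\mathcal Q_j. \tag{12}$$

For any $(v,q)$ feasible in (5), we have $v-v^\star\in\mathcal U$ and $q-q^\star=B(v-v^\star)$. The linear terms in the expansion of $J$ therefore cancel:

$$J(v,q)-V(\mathcal E_c)=\sum_j\Big[\tfrac\gamma2(v_j-v_j^\star)^2+h_j(q_j)\Big]. \tag{13}$$

Define the *share* of bus $j$ as $s_j:=\frac\gamma2(u_j^\star)^2+h_j(q_j^0)\ge0$. By (13), $\sum_js_j=G(\mathcal E_c)$.

Suppose each $C_j'$ is $M$-Lipschitz, and let $\Delta>0$ bound $\|u^\star\|_\infty$. Put

$$L_j:=\max\{1,\ B_{jj}\sqrt{M/\gamma},\ B_{jj}\Delta/\rho_j\},\qquad \kappa_{ij}:=1/\max\{L_i,L_j\}, \tag{14}$$

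with $L_j=\infty$ if $\rho_j=0$. Give each line $(i,j)\in\mathcal E$ the length $\ln(1+\kappa_{ij})$.

**Theorem 3.** *Let each $C_j'$ be $M$-Lipschitz. Remove a nonempty set of links $\mathcal F\subseteq\mathcal E_c$, with endpoints $\partial\mathcal F$, and let $d_j$ be the distance from bus $j$ to $\partial\mathcal F$ in the above lengths. Then*

$$\frac\gamma2\sum_{j\in\partial\mathcal F}(u_j^\star)^2\ \le\ V(\mathcal E_c\setminus\mathcal F)-V(\mathcal E_c)\ \le\ 3\sum_je^{-d_j}s_j. \tag{15}$$

**Proof.** The lower bound follows from (13), because the new minimizer has $v_j=v_j^0$ on $\partial\mathcal F$.

For the upper bound, put $\zeta_j=e^{-d_j}$ and $u_j=(1-\zeta_j)u_j^\star$. This vector vanishes on $\partial\cup\partial\mathcal F$. Expanding $Bu$ shows that $q=q^0+Bu$ satisfies

$$q_j=(1-\zeta_j)q_j^\star+\zeta_j(q_j^0+r_j),\qquad r_j:=\sum_{i\sim j}b_{ij}\Big(\frac{\zeta_i}{\zeta_j}-1\Big)u_i^\star, \tag{16}$$

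where the sum runs over neighbors in $\mathcal N$. The ratio $\zeta_i/\zeta_j$ lies between $(1+\kappa_{ij})^{-1}$ and $1+\kappa_{ij}$. Thus $|r_j|\le B_{jj}\Delta/L_j\le\rho_j$. Hence $q_j^0\pm r_j\in\mathcal Q_j$, and $u$ is feasible for the smaller network.

Smoothness gives $h_j(q_j^0+r_j)+h_j(q_j^0-r_j)\le2h_j(q_j^0)+Mr_j^2$. Since $h_j$ is convex and nonnegative with $h_j(q_j^\star)=0$,

$$h_j(q_j)\le\zeta_jh_j(q_j^0+r_j)\le\zeta_j\big(2h_j(q_j^0)+Mr_j^2\big).$$

Next, $(\zeta_i-\zeta_j)^2\le\kappa_{ij}^2\zeta_i\zeta_j$, and (14) gives $M\kappa_{ij}^2\le\gamma/(B_{ii}B_{jj})$. By the Cauchy–Schwarz inequality,

$$M\zeta_jr_j^2\le MB_{jj}\sum_{i\sim j}b_{ij}\frac{(\zeta_i-\zeta_j)^2}{\zeta_j}(u_i^\star)^2\le\gamma\sum_{i\sim j}\frac{b_{ij}}{B_{ii}}\zeta_i(u_i^\star)^2 .$$

The sum of these terms over $j$ is at most $\gamma\sum_i\zeta_i(u_i^\star)^2$. Finally, $v_j-v_j^\star=-\zeta_ju_j^\star$. Substitution in (13) bounds the loss by

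$$\sum_j\zeta_j\Big[\tfrac{3\gamma}2(u_j^\star)^2+2h_j(q_j^0)\Big]\le3\sum_j\zeta_js_j.\qquad∎$$

Exponential decay of sensitivity is known for graph-structured programs under uniform constraint qualifications [11]. Theorem 3 is global and allows every DER to be saturated at the optimum. The decay comes from the reserve of local control.

**Remark 3.** Take the shares for $\mathcal E_c=\mathcal E$. Applying (13) to a change in $\mathcal U_A$ shows that an area $A$ saves at most $\sum_{j\in A}s_j$ on its own. If the full saving is divided according to these shares, no group of owners gains by seceding to run a harmless scheme. This is the dual-price argument for the core [12].

### B. Area depth and link placement

The *level* of a bus is its hop distance from bus $1$. An area has *depth* $D$ if it spans $D$ levels.

**Corollary 2.** *Let each $C_j'$ be $M$-Lipschitz, and let $w$ be random.*

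*i) Suppose that, for the network $\mathcal E_c$, all $L_j\le L$ almost surely. For every $D\ge1$ there is a fixed $\mathcal E_c'\subseteq\mathcal E_c$, with areas of depth at most $D$, such that*

$$\mathbb E\,G(\mathcal E_c')\ge(1-12L/D)\,\mathbb E\,G(\mathcal E_c).$$

*For $\mathcal E_c=\mathcal E$, the last expectation is $\mathbb E[J^0-J^*]$.*

*ii) Suppose $w$ has finitely many scenarios, and the bound $L$ holds for every network. Fix $L$, $\varepsilon>0$ and the maximum degree. For any link budget, a placement within a factor $1-\varepsilon$ of the best expected saving can be found from the local equilibria by solving $O(N)$ problems (7) of bounded size per scenario, plus polynomially many arithmetic operations.*

**Proof.** We use Baker's shifting technique [13]. For $a\in\{0,\dots,D-1\}$, remove the links between levels $k$ and $k+1$ whenever $k\equiv a\pmod D$. The hop distance from bus $j$ to $\partial\mathcal F$ is at least the distance from its level to $\{a,a+1\}+D\mathbb Z$. As $a$ varies, the latter takes each value at most twice. With $e^{-d_j}=0$ when nothing is removed, the average of $e^{-d_j}$ is therefore at most

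$$\frac2D\sum_{n\ge0}(1+1/L)^{-n}=\frac{2(L+1)}D\le\frac{4L}D.$$

Average (15) over $a$ and $w$, and take the best $a$. This proves i).

For ii), apply i) to an optimal placement with $D=\lceil12L/\varepsilon\rceil$. It suffices to optimize over networks whose areas have depth at most $D$. Each bus is the top of boundedly many such areas, and each area has its own expected saving and uses $|A|-1$ links. Work from the leaves upward. For each top bus and budget, enumerate its areas and divide the remaining budget among the hanging subtrees by the knapsack recursion. ∎

The constant $L$ depends on line weights, cost curvature, reserve and the voltage change $\Delta$. It has no further dependence on the size or shape of the feeder.

## V. DISTRIBUTED LEARNING OF THE OPTIMAL OUTCOME

This section reaches $(v^\star,q^\star)$ from voltage measurements, with no messages between areas.

### A. Algorithm design

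Each bus stores the injection $p_j$ that local control would have produced, and a correction $u_j$. The applied injection is $q^{(t)}=p^{(t)}+Bu^{(t)}$, starting from any $p^{(0)}\in\mathcal Q$ and $u^{(0)}=0$. After measuring $\check v^{(t)}=X(q^{(t)}+w^{(t)})$, the buses compute

$$x^{(t)}=\check v^{(t)}-u^{(t)},\qquad p^{(t+1)}=(1-\tau)p^{(t)}+\tau\phi(x^{(t)}). \tag{17}$$

In the *exact* version, each area then solves its own problem:

$$u^{(t+1)}=\sum_Au^A(x_A^{(t)},p_A^{(t+1)}).$$

The *single-loop* version takes one step of Tseng's dual splitting method [14] instead. Let $\Pi$ zero the entries on $\partial$, and let $C^*(\theta):=\sum_j\max_{\xi\in\mathcal Q_j}\{\theta_j\xi-C_j(\xi)\}$. From any $\theta^{(0)}$, iterate

$$\hat u^{(t)}=\Pi\big(\mu-x^{(t)}-B\theta^{(t)}/\gamma\big), \tag{18a}$$

$$\theta^{(t+1)}=\operatorname{prox}_{\beta C^*}\big(\theta^{(t)}+\beta(p^{(t+1)}+B\hat u^{(t)})\big), \tag{18b}$$

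$$u_A^{(t+1)}=\lambda_A^{(t)}\hat u_A^{(t)}. \tag{18c}$$

Here $\lambda_A^{(t)}$ is the largest number in $[0,1]$ that keeps $q_A^{(t+1)}$ within its limits. Steps (18a) and (18b) use only neighbors in the same area. Step (18c) needs one minimum over the area, obtained by a sweep along its links.

### B. Convergence analysis

**Theorem 4.** *Let each $\phi_j$ be $\alpha$-Lipschitz and $0<\tau\le2/(2+\alpha\|X\|_2)$. In both versions, at every step, the VAR limits hold and the voltages on $\partial$ equal those that the local iteration alone would produce. Moreover:*

*i) If $w^{(t)}\to w$, the exact version converges to $(v^\star,q^\star)$.*

*ii) If the load is constant, all $\rho_j>0$, and $0<\beta\le\gamma/\|B\|_2^2$, the single-loop version satisfies $\sum_t\|q^{(t)}-q^\star\|_2^2<\infty$. It therefore converges, with time-averaged squared error $O(1/t)$.*

**Proof.** We have $x^{(t)}=X(p^{(t)}+w^{(t)})$, whatever the corrections are. Thus (17) is the local iteration, and $p^{(t)}\in\mathcal Q$. The first claims follow because $u^{(t)}\in\mathcal U$ is feasible by construction.

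For some diagonal matrix $\Lambda^{(t)}$ with entries in $[0,\alpha]$,

$$p^{(t+1)}-q^0=\big[(1-\tau)I-\tau\Lambda^{(t)}X\big](p^{(t)}-q^0)-\tau\Lambda^{(t)}X(w^{(t)}-w).$$

Conjugating the bracket by $X^{1/2}$ gives a symmetric matrix of norm at most $1-\tau$. Hence $(x^{(t)},p^{(t)})\to(v^0,q^0)$, geometrically if the load is constant.

For i), Hoffman's theorem [15] bounds the distance from a point to a nonempty polyhedron by a constant times its constraint violation, with the constant depending only on the constraint matrix. So the feasible set at step $t$ contains a point within $O(\|p^{(t+1)}-q^0\|_2)$ of $u^\star$. The iterates $u^{(t)}$ are bounded. Each cluster point is feasible in (5) with cost at most $V$, and therefore equals $u^\star$.

For ii), let $\hat u(\theta)$ and $T(\theta)$ denote the right sides of (18a) and (18b) at the limiting data $(v^0,q^0)$. By (12), $\hat u(\theta^\star)=u^\star$ and $T(\theta^\star)=\theta^\star$. Put $\delta(\theta)=\hat u(\theta)-u^\star=-\Pi B(\theta-\theta^\star)/\gamma$. Proximal maps are nonexpansive, so

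$$\|T(\theta)-\theta^\star\|_2^2\le\|\theta-\theta^\star+\beta B\delta\|_2^2\le\|\theta-\theta^\star\|_2^2-\beta\gamma\|\delta\|_2^2. \tag{19}$$

The errors $\theta^{(t+1)}-T(\theta^{(t)})$ decay geometrically. Hence $\theta^{(t)}$ is bounded, and summing (19) gives $\sum_t\|\delta(\theta^{(t)})\|_2^2<\infty$. It follows that $\hat u^{(t)}-u^\star$ and $g_t:=\|p^{(t+1)}+B\hat u^{(t)}-q^\star\|_\infty$ are square summable.

With $\rho=\min_j\rho_j$, the iterate $p^{(t)}$ is eventually at least $\rho/2$ inside the limits. Lemma 4 then gives $1-\lambda_A^{(t)}\le2g_t/\rho$, and the claim follows. ∎

## VI. EXAMPLES

All examples are computed exactly, with $\gamma=1$ and $\mu=0$.

*A three-bus line.* Take unit weights, $C_j(q)=q^2/2$, limits $\pm10$, the curves defined by (8), and the single link $(2,3)$.

| $w$ | Local control | GNE of [1] | $V$ | $J^*$ |
|---|---|---|---|---|
| $(5,-1,-2)$ | $3.5$ | $3737/1014\approx3.69$ | $3.5$ | $3.5$ |
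| $(8,0,0)$ | $13.5$ | $1824/169\approx10.79$ | $40/3\approx13.33$ | $384/41\approx9.37$ |

At the first load, local control is optimal and the link makes the GNE worse. At the second, the GNE beats $V$. Harmlessness thus has a price. By Theorem 1, any scheme that beats $V$ somewhere must do harm somewhere.

*The order $\sqrt{RN}$ in Theorem 2 is sharp.* Take a line with unit weights, no links, $C_j=0$, and $\phi_j(\xi)=-\xi$ clipped to $\mathcal Q_j=[-3,3]$. For $4\le R\le N$, put $\nu=(\sqrt R-1)/\sqrt N$ and let bus $j$ use $\phi_j((1+\nu)v_j)$.

Under any load and outage, suppose $d=v-v^0$ has a positive maximum. At the maximizing bus nearest the substation, $(Bd)_j>0$. This forces $(1+\nu)v_j<v_j^0$, so $d_j\le\nu\|v^0\|_2$. The same argument applies to $-d$. Thus $\|v\|_2\le(1+\nu\sqrt N)\|v^0\|_2$, and the harm is at most $R$.

At $w=(B+I)\mathbf 1$ we have $v^0=\mathbf 1$ and $v=\mathbf 1-\nu(B+(1+\nu)I)^{-1}\mathbf 1$. The vector $(B+(1+\nu)I)^{-1}\mathbf 1$ has entries in $[1/4,1]$. Hence $V-J\ge\nu N/8\ge\sqrt{RN}/16$.

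*The rate $1/D$ in Corollary 2 is sharp.* Take a line with unit weights, $C_j=\phi_j=0$, limits $\pm1$ and $v^0=\mathbf 1$. Then $J^*=0$ and we may take $L=2$. A network with areas of depth at most $D<N$ has at least $N/D$ boundary buses, so $V\ge J^0/D$.

*Depth of order $L$ is necessary.* Take a complete binary tree with more than $D$ levels, weights $b\ge1$ and $N\ge b$. Let $C_j=\phi_j=0$, with limits $\pm1$ and $w=(b/N)\mathbf 1$. Then $1\le v_j^0\le2$, $J^*=0$, and we may take $L=6b$.

Suppose all areas have depth at most $D\le L/12$. Consider the subtree below the top bus of an area that contains a leaf. It has at most $D$ levels, and $u^\star$ vanishes at its root and at the root's parent. Let $\bar u_k$ be the mean of $u^\star$ on its $k$-th level, counted from $0$. Summing $Bu^\star$ over levels $0,\dots,k$ gives

$$b\,2^{k+1}|\bar u_{k+1}-\bar u_k|\le2^{k+1}-1.$$

Hence $|\bar u_k|\le D/b\le1/2$. The maximal such subtrees are disjoint and contain at least $N/2$ buses. Therefore $V\ge N/16\ge J^0/32$.

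*Reserve is necessary.* If only bus $j$ has a nondegenerate interval $\mathcal Q_j$, every feasible $u$ is a multiple of the $j$-th column of $X$, which has no zero entry. Then $V=J^0$ for every disconnected network.

## VII. CONCLUSIONS AND FUTURE WORK

In the linearized model, requiring that communication never hurt determines the value of a locally connected network exactly. Each missing link fixes two voltages at their local-control values, and the rest can be optimized. Under the stated regularity conditions, this limit is robust to bounded harm on long lines, is nearly globally optimal for areas of bounded depth, and is reached by feedback.

The results compare steady-state costs, assume exact line parameters, and have constants that we did not optimize. Extending the converse to nonlinear and multiphase power flow remains open. Since the local curves determine the best harmless scheme, it would also be useful to design those curves jointly with the placement of links.
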